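# The Time Grid Alone Makes DDIM a Universal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time grid of a diffusion sampler is normally chosen to make discretization error small. We determine what that error can do. We run DDIM with the exact score of a finite data set and allow the grid to be non-monotone. No noise is injected and no coefficient is tuned, so the exact flow would return the same output on every grid. For generic data, we prove that DDIM instead approximates every measurable map from the seed into the convex hull of the data. It can therefore generate every distribution on that hull. The conclusion carries over to Gaussian mixtures whose components are narrow enough for the given target and accuracy. It fails for monotone grids, for symmetric data and for product data. One ingredient has independent interest: exact denoising followed by a single DDIM step back to pure noise is a mixing transformation of Gaussian space.

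**Keywords and phrases:** Diffusion Model; DDIM; Time Discretization; Universal Approximation; Gaussian Mixture Model.

## 1 Introduction

This paper asks how much of a diffusion sampler's output is decided by its time grid. A deterministic sampler integrates the probability flow ODE [3] along a finite list of noise levels. Once the score is trained, this list is the cheapest thing to change. Gao, Li, Shi and Zhou [1] analyze the choice for Gaussian mixtures under an Ornstein–Uhlenbeck (OU) process. They bound the amplification of errors on each segment by a Grönwall factor, and they find the decreasing grid that minimizes the largest factor. We ask a different question: *as the grid varies, which generators can be obtained?*

Write the forward process as $X_t=m_tX_0+\sigma_tW$, where $m_t=e^{-\beta t}$, $\sigma_t^2=1-m_t^2$ and $W$ is standard Gaussian. The DDIM update [2] from time $t$ to time $t'$ is
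$$
x\longmapsto m_{t'}\hat x_0+\frac{\sigma_{t'}}{\sigma_t}(x-m_t\hat x_0),\qquad \hat x_0=\mathbb E[X_0\mid X_t=x]. \tag{1}
$$
For $t'>t$ this is the usual DDIM inversion step. Any list of positive times followed by $0$ therefore defines a sampler.

If each update were replaced by the exact flow, the composition would telescope. Everything that the grid contributes is thus discretization error. This error seems a poor means of control. It is of second order, and going back and forth in either order produces the same leading term, so it has no evident inverse. Nevertheless, it can produce any map into the convex hull of the data.

**Contributions.**

- For generic finite data, the $L^p$ closure of the DDIM generators consists exactly of the maps into the convex hull (Theorem 1). The genericity condition is explicit and allows uniform weights. Corollary 1 transfers the result to the low-noise regime of [1].
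- Exact denoising followed by one step back to pure noise preserves the Gaussian measure and is mixing (Proposition 3).
- Monotone grids are never universal (Proposition 4). On a bounded range of signal-to-noise ratios, the error of an arbitrary grid is controlled by its quadratic variation (Proposition 5), but not by its largest step.

**Organization.** Section 2 reviews earlier work, and Section 3 develops the basic operations. Section 4 states the main theorem. Section 5 describes the obstructions. Appendix A contains the proof of the theorem.

## 2 Related Work

**Time grids and learned solvers.** Besides [1], several methods optimize a decreasing grid [4, 5], and others also learn the solver's coefficients [6]. Their aim is to reproduce the data or a teacher in few steps. Some samplers return to higher noise levels while adding fresh noise [7] or changing the guidance [8]. The closest setting to ours is that of Khan [9], who tests non-monotone schedules empirically. These works do not characterize the attainable generators.

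**Approximation by controlled flows.** Cuchiero, Larsson and Teichmann [10] show that five fixed vector fields can interpolate arbitrary finite data. Agrachev and Sarychev [11] give Lie-algebraic conditions for approximating diffeomorphisms. See also [12] on interpolation and distributional universality. The controls in [10, 11] have free signs and sizes, so the flows form a group. In DDIM the length and sign of each step are forced by consecutive grid points, and we have only a semigroup.

We borrow several general ideas. Replacing inverses by recurrence, and rescaling a drift by conjugation, are classical in control theory [13]. Encoding a quantized vector in one coordinate is used for narrow networks in [14]. Proposition 1 is an instance of backward error analysis [15].

**Flows of empirical scores.** Convergence of the exact flow to data points is studied in [16, 17], and the resulting cells of seeds are studied in [18]. Proposition 2 records the form of this convergence that we need. To prove mixing, we view the cells as the images of an iterated function system and use the standard coupling for random contractions [19].

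## 3 Theoretical Setup

### 3.1 Finite data and DDIM in signal-to-noise coordinates

Let $p_0=\sum_{k=0}^{K-1}\pi_k\delta_{\mu_k}$, with $K\ge2$ distinct points and positive weights. This is the model of [1] with component width $\sigma=0$. Let $\bar\mu$, $\Sigma$ and $P$ be its mean, covariance and convex hull. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** The data affinely span $\mathbb R^d$ and can be numbered so that

1. $\mu_0$ is the unique data point nearest to $\bar\mu$;
2. $|\mu_1-\mu_0|<|\mu_2-\mu_0|<\dots<|\mu_{K-1}-\mu_0|$;
3. $\langle\mu_1-\mu_0,\mu_j-\mu_0\rangle\ne0$ for every $j\ge1$.

We assume spanning throughout. If it fails, the output depends only on the component of the seed parallel to the affine hull, and our results apply in that subspace. For $K\ge3$ and any fixed weights, conditions 1–3 hold outside a proper algebraic set of data. For $K=2$ they say that the weights differ.

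Put $\rho=m_t/\sigma_t$ and $y=x/\sigma_t$. We call $\rho$ the *level*, so level $0$ is pure noise. The denoiser is
$$
D_\rho(y)=\frac{\sum_k\pi_k\mu_k\exp(\rho\langle\mu_k,y\rangle-\rho^2|\mu_k|^2/2)}{\sum_k\pi_k\exp(\rho\langle\mu_k,y\rangle-\rho^2|\mu_k|^2/2)}.
$$
The update (1) and the probability flow ODE become
$$
S_{\rho'\leftarrow\rho}(y)=y+(\rho'-\rho)D_\rho(y),\qquad \frac{dy}{d\rho}=D_\rho(y).
$$
The final step to $t=0$ returns $D_\rho(y)$. The exact flow is denoted by $\Phi_{\rho'\leftarrow\rho}$, and $\Phi_{\rho\leftarrow0}$ carries $\gamma$ to $\sum_k\pi_k\mathcal N(\rho\mu_k,I)$.

The Jacobian $\nabla D_\rho$ is $\rho$ times the posterior covariance, so it is positive definite for $\rho>0$. Hence the distance between distinct trajectories strictly increases with $\rho$. As the mean map of a minimal exponential family, $D_\rho$ is a diffeomorphism onto the interior of $P$ for $\rho>0$.

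Translating the data by $b$ replaces $y$ by $y+\rho b$, and dilating the data rescales $\rho$. We may therefore translate, rotate and dilate the data freely.

### 3.2 Dwelling and restarting

The acceleration of a trajectory is
$$
a_\rho=\partial_\rho D_\rho+(\nabla D_\rho)D_\rho .
$$
It is smooth and has at most linear growth in $y$, uniformly for bounded $\rho$. Direct differentiation gives $a_0(y)=\Sigma y$.

**Proposition 1.** *Fix $\rho,s\ge0$ and let $\delta=\sqrt{s/n}$. As $n\to\infty$, the $n$-fold iterate of $S_{\rho\leftarrow\rho+\delta}\circ S_{\rho+\delta\leftarrow\rho}$ converges locally uniformly to the time-$s$ flow of $-a_\rho$.*

*Proof.* One round trip sends $y$ to
$$
y+\delta D_\rho(y)-\delta D_{\rho+\delta}\bigl(y+\delta D_\rho(y)\bigr)=y-\delta^2a_\rho(y)+O(\delta^3).
$$
This is a consistent one-step scheme, with step $s/n$, for the complete field $-a_\rho$. ∎

We call the limit a *dwell* of duration $s$ at level $\rho$. Next we label trajectories by their final residual noise.

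**Proposition 2.** *For each $k$ and $r\in\mathbb R^d$, exactly one trajectory satisfies $y_\rho-\rho\mu_k\to r$ as $\rho\to\infty$. Write $G^k_\rho(r)$ for its position at level $\rho$. Then $G^k_\rho$ is a diffeomorphism onto an open set, and*
$$
G^k_\rho(r)=\lim_{R\to\infty}\Phi_{\rho\leftarrow R}(R\mu_k+r). \tag{2}
$$
*As $\rho\to\infty$, we have $G^k_\rho=\rho\mu_k+\mathrm{id}+O(e^{-c\rho^2})$ in $C^1$ on bounded sets.*

*Proof.* Translate so that $\mu_k=0$. On bounded sets, $D_\rho$ and each of its derivatives are $O(e^{-c\rho^2})$. For bounded $r$ and large $\rho$, the contraction principle therefore solves
$$
G^k_\rho(r)=r-\int_\rho^\infty D_s(G^k_s(r))\,ds,
$$
smoothly in $r$ and with the stated estimate. Extend the solution to all levels by the flow. The resulting map is a local diffeomorphism, and it is injective because the trajectory determines $r$. Uniqueness and (2) follow because $\Phi_{\rho\leftarrow R}$ is $1$-Lipschitz for $\rho\le R$. ∎

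Define the *restart map*, wherever the limit exists, by
$$
B=\lim_{R\to\infty}S_{0\leftarrow R}\circ\Phi_{R\leftarrow0}.
$$

**Proposition 3.** *The map $B$ is defined almost everywhere, preserves $\gamma$, and is mixing: for all Borel sets $U,V$,*
$$
\gamma(U\cap B^{-n}V)\longrightarrow\gamma(U)\gamma(V).
$$

*Proof.* Put $g_k=G_0^k$. Along the trajectory starting at $g_k(r)$ we have $D_R=\mu_k+O(e^{-cR^2})$, so $B(g_k(r))=r$. Pulling the marginal at level $R$ back to level $0$ and using (2) gives
$$
\gamma=\sum_k\pi_k(g_k)_\#\gamma. \tag{3}
$$
This proves the first two claims. With $\mathcal L\varphi=\sum_k\pi_k\,\varphi\circ g_k$, it also gives
$$
\int\varphi\,(\psi\circ B^n)\,d\gamma=\int(\mathcal L^n\varphi)\,\psi\,d\gamma
$$
for bounded $\varphi,\psi$.

Start from independent standard Gaussians $Y_0,Y_0'$. Apply to both the same sequence of maps $g_k$, with independent indices of law $\pi$. By (3), each of $Y_n,Y_n'$ has law $\gamma$. Since the flow strictly increases distances, the continuous function
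$$
\Delta(r,r')=|r-r'|-\sum_k\pi_k|g_k(r)-g_k(r')|
$$
is positive off the diagonal. Telescoping gives $\sum_n\mathbb E\Delta(Y_n,Y_n')\le\mathbb E|Y_0-Y_0'|$. The pairs $(Y_n,Y_n')$ are tight, so $Y_n-Y_n'\to0$ in probability. For bounded Lipschitz $\varphi$,
$$
\Bigl\|\mathcal L^n\varphi-\int\varphi\,d\gamma\Bigr\|_{L^1(\gamma)}\le\mathbb E|\varphi(Y_n)-\varphi(Y_n')|\longrightarrow0.
$$
Approximating $\mathbf 1_U$ in $L^1(\gamma)$ proves mixing. ∎

## 4 Approximation Theory for Time Grids

### 4.1 Hypothesis class

A *grid* is a finite list $\boldsymbol\rho=(\rho_0,\dots,\rho_n)$ in $[0,\infty)$ with $\rho_0=0$. It is *monotone* if $\rho_0\le\dots\le\rho_n$. Its generator is
$$
\Psi_{\boldsymbol\rho}(z)=D_{\rho_n}(y_n),\qquad y_0=z,\qquad y_i=S_{\rho_i\leftarrow\rho_{i-1}}(y_{i-1}).
$$
The grid is the only parameter, and it does not depend on the seed $z$. Every generator takes values in $P$.

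### 4.2 Main approximation theorem

**Theorem 1.** *Under Assumption 1, let $f:\mathbb R^d\to P$ be Borel, $1\le p<\infty$ and $\varepsilon>0$. There is a grid $\boldsymbol\rho$ with*
$$
\|\Psi_{\boldsymbol\rho}-f\|_{L^p(\gamma)}<\varepsilon .
$$
*Consequently, the closure of the output laws in the Wasserstein distance $W_p$ is the set of all probability measures on $P$.*

The full proof is in Appendix A. It has four stages.

1. A long dwell at level $0$ shrinks a large ball of seeds, injectively, to a tiny cloud. One step moves the cloud into the basin of $\mu_0$.
2. At low noise, excursions to the midpoint of $\mu_0$ and $\mu_1$ apply an arbitrary function to the coordinate along $\mu_1-\mu_0$.
3. Short dwells leak the other coordinates into that coordinate. We can then gather the pieces of any finite partition of the seeds at separate points.
4. Further dwells move these points through an open set of configurations. Iterating the mixing map $B$ brings them near any prescribed destinations simultaneously.

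**Corollary 1.** *Let $f,p,\varepsilon$ be as in Theorem 1. For all sufficiently small $\sigma>0$ and sufficiently large $T$, there are times $t_0=T$, $t_1,\dots,t_n\in(0,T]$ and $t_{n+1}=0$ with the following property. On these times, DDIM with the exact score of $\sum_k\pi_k\mathcal N(\mu_k,\sigma^2I)$ is within $\varepsilon$ of $f$ in $L^p(p_T)$, where $p_T$ is the OU marginal of this mixture.*

*Proof.* Take the grid from Theorem 1 and replace each zero by $m_T/\sigma_T$. The mixture's denoiser is continuous in $(\sigma,\rho,y)$, including at $\sigma=0$. It is bounded by $C(1+|y|)$ for bounded $\sigma$ and $\rho$. As $\sigma\to0$ and $T\to\infty$, the generators therefore converge pointwise to $\Psi_{\boldsymbol\rho}$ with uniformly linear growth. The densities $p_T$ converge to the Gaussian density and are bounded by $Ce^{-|x|^2/4}$. Dominated convergence applies. ∎

**Remark 1.** The target need not resemble the data. Some grid returns a point near a chosen training example with probability close to one. Another produces nearly the uniform law on $P$. A third approximates the data law with any prescribed assignment of seeds to examples that has the right weights.

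**Remark 2.** The theorem is an existence result. We prove no bound on the length of the grid, and the construction uses very low noise levels specified to high precision.

## 5 Stability and Obstructions

### 5.1 Monotone grids and quadratic variation

Let $H$ be the union of $\{\bar\mu\}$ and the convex hulls of those subsets of the data that do not affinely span $\mathbb R^d$. It is a closed null set.

**Proposition 4.** *On each compact set $E\subset P\setminus H$, the output laws of monotone grids have uniformly bounded densities. In particular, no limit of such laws has an atom outside $H$.*

*Proof.* Each step of a monotone grid is injective and has Jacobian determinant at least $1$. A law on the data with mean in $E$ has nonsingular covariance, and by compactness this covariance is at least $cI$. The output density at a point $\Psi_{\boldsymbol\rho}(z)\in E$ is therefore at most $C\rho_n^{-d}e^{-|z|^2/2}$.

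This is bounded when $\rho_n\ge1$. When $\rho_n<1$, we have $|y_n-z|\le C\rho_n$, and so
$$
\operatorname{dist}(E,\bar\mu)\le|D_{\rho_n}(y_n)-\bar\mu|\le C\rho_n(1+|z|).
$$
The density is then at most $C(1+|z|)^de^{-|z|^2/2}$. ∎

**Proposition 5.** *For a grid in $[0,R]$, put $V=\sum_i(\rho_i-\rho_{i-1})^2$. There is a constant $C_R$, depending only on $R$ and the data, such that*
$$
|\Phi_{0\leftarrow\rho_n}(y_n)-z|\le(1+|z|)(e^{C_RV}-1).
$$

*Proof.* Let $z_i=\Phi_{0\leftarrow\rho_i}(y_i)$. On $[0,R]$, the exact trajectory from $z_{i-1}$ has acceleration at most $C_R(1+|z_{i-1}|)$. Taylor's formula and the $1$-Lipschitz property of $\Phi_{0\leftarrow\rho_i}$ give
$$
|z_i-z_{i-1}|\le C_R(1+|z_{i-1}|)(\rho_i-\rho_{i-1})^2.
$$
Apply the discrete Grönwall inequality. ∎

**Remark 3.** The largest step cannot replace $V$. A long dwell at level $0$ collapses the seeds toward one point using arbitrarily short steps. Thus the largest segmentwise stability factor, which [1] minimizes over monotone grids, does not control the error once backtracking is allowed.

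### 5.2 The role of the assumptions

If an isometry preserves $p_0$, center the data at $\bar\mu$. The isometry is then orthogonal and commutes with every step, so it preserves every output law. If $p_0$ is a product over orthogonal subspaces, every step acts separately on the factors, so every output law is a product. Both properties pass to limits and rule out universality.

None of the three numbered conditions in Assumption 1 can therefore be dropped:

- The uniform law on $\{-2,-1,1,2\}$ is symmetric and violates only condition 1.
- The uniform law on $\{-1,0,1\}$ is symmetric and violates only condition 2.
- The product $(\frac23\delta_0+\frac13\delta_1)\otimes(\frac23\delta_0+\frac13\delta_2)$ violates only condition 3.

Low noise also matters. Suppose $d=1$ and $\sigma\ge\operatorname{diam}(P)/2$. The mixture is then log-concave, by the Hessian formula in [1, Proposition 1], and so are its noised marginals. This gives $0\le\rho D_\rho'\le1$. Every step, in either direction, is then nondecreasing, and so is every generator.

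## 6 Conclusion

For generic finite data, the exact score constrains DDIM only through the convex hull of the data, provided the grid may backtrack. The grid can determine everything else. Three questions remain open: how long the grid must be, what is attainable at a fixed positive component width, and whether symmetry and product structure are the only obstructions for finite data.

## Appendix A. Proof of Theorem 1

Normalize the data so that $\mu_0=0$ and $\mu_1=(2,0,\dots,0)$. Write $y=(u,\eta)\in\mathbb R\times\mathbb R^{d-1}$. Then
$$
D_\rho=\frac{\sum_{j\ge1}w_j\mu_j}{1+\sum_{j\ge1}w_j},\qquad w_j(\rho,y)=\frac{\pi_j}{\pi_0}e^{\rho\langle\mu_j,y\rangle-\rho^2|\mu_j|^2/2}.
$$
Put $G_\rho=G_\rho^0$. For a vector field $a$, write $G^*a=(\nabla G)^{-1}(a\circ G)$. In residual coordinates, a dwell at level $\rho$ is the flow of $-A_\rho$, where $A_\rho=G_\rho^*a_\rho$.

### A.1 Reachable and stored maps

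Fix a closed ball $Z$ of seeds. Convergence of Borel maps $Z\to\mathbb R^d$ will mean convergence in measure. Let $\mathcal R_\rho$ be the closure of the set of maps $z\mapsto y_n$ given by grids that end at level $\rho$. Call a map *stored* if it is bounded and belongs to $\mathcal R_\rho$ for every $\rho\ge0$. A bounded map that is a limit of stored maps is stored.

A *program* is a finite composition of steps, exact flows and dwells, with matching levels.

**Lemma 1.**

*(a) A program from level $\rho$ to level $\rho'$ maps $\mathcal R_\rho$ into $\mathcal R_{\rho'}$.*

*(b) If $Y_i\in\mathcal R_{\rho_i}$, $\rho_i\to\infty$, and $Y_i\to Y$ with $Y$ bounded, then $Y$ is stored.*

*(c) For any $\rho$, a bounded map $Y$ is stored if and only if $G_\rho\circ Y\in\mathcal R_\rho$.*

*(d) If $Y$ is stored, so is $e^{-sA_\rho}\circ Y$ for $0\le s\le s_0$. Here $s_0>0$ depends only on $\rho$, the data and a bound for $Y$.*

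*Proof.* Programs are continuous. By Proposition 1 and the convergence of Euler's method, they are locally uniform limits of compositions of steps. This gives (a).

For fixed $\rho$, we have $S_{\rho\leftarrow\rho_i}\to\mathrm{id}$ locally uniformly, because $D_{\rho_i}=O(e^{-c\rho_i^2})$ on bounded sets. This gives (b).

If $Y$ is stored, then $\Phi_{\rho\leftarrow R}\circ Y\in\mathcal R_\rho$, and this map tends to $G_\rho\circ Y$ by (2). Conversely, if $G_\rho\circ Y\in\mathcal R_\rho$, then $G_R\circ Y\in\mathcal R_R$ by (a). This map tends to $Y$, so (b) gives (c).

For (d), apply a dwell to $G_\rho\circ Y$. A short dwell keeps it in a compact part of the open image of $G_\rho$, so (c) applies. ∎

### A.2 The dwell fields at low noise

**Lemma 2.**

*(a) If $r\ne r'$, the first coordinates of $A_\rho(r)$ and $A_\rho(r')$ differ for some $\rho$.*

*(b) Suppose that, for every $j\ge1$, the numbers $\langle\mu_j,r_1\rangle,\dots,\langle\mu_j,r_J\rangle$ are distinct. Then the vectors $(A_\rho(r_1),\dots,A_\rho(r_J))$, $\rho\ge0$, span $(\mathbb R^d)^J$.*

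*Proof.* Fix $j\ge1$ and put $\lambda=e^{-\rho^2|\mu_j|^2/2}$. Use a tilde for the objects built from $\mu_0,\dots,\mu_{j-1}$ alone, with renormalized weights. The field $\tilde A_\rho$ takes values in the span of these points and depends only on the orthogonal projection onto that span. We claim that, on bounded sets as $\rho\to\infty$,
$$
A_\rho=\tilde A_\rho+(\partial_\rho w_j)\mu_j+O(\lambda e^{-c\rho^2}). \tag{4}
$$

Each derivative of $w_j$ is $O(\lambda e^{C\rho})$. By condition 2,
$$
D_\rho-\tilde D_\rho=\frac{\sum_{i\ge j}w_i(\mu_i-\tilde D_\rho)}{1+\sum_{i\ge1}w_i}=w_j\mu_j+O(\lambda e^{-c\rho^2}),
$$
and this estimate may be differentiated in $y$ and $\rho$. Both denoisers and their derivatives are $O(e^{-c\rho^2})$, so
$$
a_\rho-\tilde a_\rho=(\partial_\rho w_j)\mu_j+O(\lambda e^{-c\rho^2}).
$$
Apply Grönwall's inequality to the integral equation of Proposition 2 and to its derivative in $r$. It gives $G_\rho-\tilde G_\rho=O(\lambda e^{C\rho})$ in $C^1$. Now write
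$$
A_\rho-\tilde A_\rho=G_\rho^*(a_\rho-\tilde a_\rho)+(G_\rho^*-\tilde G_\rho^*)\tilde a_\rho .
$$
Both $G_\rho-\mathrm{id}$ and $\tilde a_\rho$ are $O(e^{-c\rho^2})$ in $C^1$. Dropping the first pullback and the second term therefore costs $O(\lambda e^{-c\rho^2})$, which proves (4).

We also have
$$
\partial_\rho w_j(\rho,r)=\frac{\pi_j}{\pi_0}\bigl(\langle\mu_j,r\rangle-\rho|\mu_j|^2\bigr)\lambda e^{\rho\langle\mu_j,r\rangle}.
$$
Consider a nontrivial linear combination of these functions at points with distinct values of $\langle\mu_j,r\rangle$. One term dominates, so its modulus is at least $\lambda e^{-C\rho}$ for large $\rho$. The remainder in (4) cannot cancel it.

For (a), take the least $j$ with $\langle\mu_j,r-r'\rangle\ne0$. Then $\tilde A_\rho(r)=\tilde A_\rho(r')$, and the first coordinate of $\mu_j$ is nonzero by condition 3. The preceding observation applies.

For (b), suppose $\sum_i\langle\ell_i,A_\rho(r_i)\rangle=0$ for all $\rho$, with some $\ell_i\ne0$. Take the least $j$ such that some $\langle\ell_i,\mu_j\rangle$ is nonzero. The terms in $\tilde A_\rho$ vanish, and the same observation gives a contradiction. ∎

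### A.3 Rewriting the first coordinate

The next program moves one distant slab to a prescribed hyperplane. It leaves the points below the slab almost fixed.

**Lemma 3.** *Fix $b\ge1$ and $0<\theta<1/4$. For every large real $n$ and every $|\alpha|\le b$, there is a program from level $n+1$ to level $n$ with the following properties, uniformly in $\alpha$ and $|\eta|\le b$ as $n\to\infty$.*

*(a) If $n+\theta\le u\le n+1-\theta$, it sends $(u,\eta)$ to $(\alpha,\eta)+o(1)$.*

*(b) If $-b\le u\le n-\theta$, it moves $(u,\eta)$ by $O(e^{-\theta n})$.*

*Proof.* Put
$$
h=\tfrac12\log\frac{\pi_1}{\pi_0},\qquad v=u-\rho,\qquad \xi=\rho v+h,\qquad q_\rho(\xi)=\tanh\xi+\frac{\xi-h}{\rho^2}.
$$
The system built from $\mu_0,\mu_1$ alone has denoiser $(1+\tanh\xi,0)$ and acceleration $(\rho\operatorname{sech}^2\!\xi\;q_\rho(\xi),0)$. It leaves $\eta$ fixed. Its exact flow, dwell and step are, respectively,
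$$
\frac{d\xi}{d\rho}=\rho\,q_\rho(\xi),\qquad
\frac{d\xi}{ds}=-\rho^2\operatorname{sech}^2\!\xi\;q_\rho(\xi),\qquad
v'=v+(\rho'-\rho)\tanh\xi. \tag{5}
$$

For $x$ on the segment $[\mu_0,\mu_1]$ and $j\ge2$, we have $|x-\mu_j|>2-|x|=|x-\mu_1|$. The other data points therefore have posterior weight $O(e^{-c\rho^2})$ on the region
$$
-2b\le u\le2\rho,\qquad|\eta|\le2b. \tag{6}
$$
The denoiser and the acceleration are polynomials in $y$, $\rho$ and the posterior weights. On (6), they thus differ from their two-point versions by $O(e^{-c\rho^2})$.

We first follow a point from (a) through three stages in the two-point system.

*Stage 1: follow the exact flow from level $n+1$ down to level $n$.* Initially $-(1-\theta)n-O(1)\le\xi\le-1$. For $1\le|\xi|\le2n$, (5) gives
$$
\frac{d}{d\rho}\log|\sinh\xi|=\rho+\frac{(\xi-h)\coth\xi}{\rho}=n+O(1).
$$
So $\xi$ enters $[-1,1]$ before level $n$ is reached. It stays there because $q_\rho(-1)<0<q_\rho(1)$. If $h=0$, the displayed estimate holds for all $0<|\xi|\le2n$, and the stage ends with $-1\le\xi\le-e^{-2n}$.

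*Stage 2: dwell at level $n$ for duration $n^{-1/2}$.* On $[-1,1]$ the function $q_n$ has one zero, and its derivative lies between two positive constants. Hence $\xi$ approaches that zero at exponential rate at least $cn^2$. The stage ends with $q_n(\xi)=O(e^{-cn^{3/2}})$.

If $h=0$, the zero is $0$ and
$$
\frac{d}{ds}\log|\xi|=-n^2\bigl(1+O(\xi^2)+O(n^{-2})\bigr).
$$
Since $\int n^2\xi^2\,ds=O(1)$, the stage then ends with $\xi=-\exp(-n^{3/2}+O(n))$.

*Stage 3: step to level $2n$ and then to level $N$,* where
$$
N=n^2\ \text{ if }h\ne0,\qquad N=\exp\bigl(\tfrac23n^{3/2}\bigr)\ \text{ if }h=0.
$$
By (5), the first step replaces $(v,\xi)$ by $(nq_n(\xi),\,h+2n^2q_n(\xi))$. The second step then gives $v=(N-2n)\tanh h+o(1)$ if $h\ne0$, and $v=-N^{-1/2+o(1)}$ if $h=0$. In both cases, at level $N$,
$$
u=u_*+o(1),\qquad u_*:=N+(N-2n)\tanh h,\qquad|\xi|\ge N^{1/3}. \tag{7}
$$
Here $\xi$ is positive if $h>0$ and negative otherwise. Also $cN\le u_*\le(2-c)N$.

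Now consider a point from (b). As long as $u\le n-3\theta/4$, its two-point denoiser and acceleration at levels in $[n,n+1]$ are $O(ne^{-3\theta n/2})$. At level $2n$ its denoiser is $O(e^{-4n^2})$. These three stages therefore move it by $O(e^{-\theta n})$.

We next pass to the full system. The two-point fields in Stages 1 and 2 have Lipschitz constants $O(n)$ and $O(n^2)$. The two steps of Stage 3 have Lipschitz constants $O(n^2)$ and $O(nN)$. Thus perturbations of the denoiser and acceleration are amplified by at most $\exp(O(n^{3/2}))$. On (6) these perturbations are $O(e^{-cn^2})$. By Grönwall's inequality, the true trajectories remain in (6) and stay within $O(e^{-cn^2})$ of the two-point ones. All the conclusions above, including (7) and the sign of $\xi$, hold in the full system.

*Stage 4: bring the slab back.* If $h\le0$, first step to level $u_*-1$. By (7), the denoiser on the slab is $O(e^{-N^{1/3}})$, so the slab moves by $o(1)$. At the new level it has $v=1+o(1)$, and hence $\xi\ge cN$.

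In every case, the slab is now at a level $\rho$ where its denoiser is $\mu_1+O(e^{-N^{1/3}})$. Step to level $\rho-(u_*-\alpha)/2$. This sends the slab to $(\alpha,\eta)+o(1)$. Finally, step to level $n$.

Every step of Stage 4 starts at a level in $[cN,N]$. At such a level, points with $u\le n$ have denoiser $O(e^{-cN^2})$. So Stage 4 has a negligible effect on the points from (b), and its last step has a negligible effect on the slab. ∎

**Lemma 4.** *If $Y=(u,\eta)$ is stored and $\phi:\mathbb R\to\mathbb R$ is Borel and locally bounded, then $(\phi(u),\eta)$ is stored.*

*Proof.* By approximation in measure under the law of $u$, we may take $\phi$ bounded and uniformly continuous. Let $b\ge1$ bound $|Y|$ and $|\phi|$, and fix $0<\theta<1/4$.

Regard $Y$ as an element of $\mathcal R_\rho$ with $\rho$ large, and step to level
$$
R=\rho+\tfrac12\exp\bigl(2\rho^2+2\rho(b+1)-2h\bigr).
$$
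On bounded sets, condition 2 gives $D_\rho=w_1\bigl(\mu_1+O(e^{-c\rho^2})\bigr)$, where $w_1=e^{2h+2\rho u-2\rho^2}$. As $\rho\to\infty$, the step therefore sends $(u,\eta)$ to
$$
(U(u),\eta)+o(1),\qquad U(u)=u+e^{2\rho(u+b+1)}.
$$
The function $U$ is increasing, and both $U$ and $U'$ tend to infinity uniformly on $[-b-\frac12,\infty)$.

By averaging over $\omega\in[0,1)$, choose $\omega$ so that $U(u)$ is within $2\theta$ of $\omega+\mathbb Z$ for at most a fraction $4\theta$ of the seeds. Call the other seeds *good*. Let $n_-$ and $n_+$ be the largest elements of $\omega+\mathbb Z$ that do not exceed $U(-b)$ and $U(b)$, respectively.

Step from level $R$ to level $n_++1$. Since $n_+=o(R)$, this moves all points by $o(1)$. Then run the programs of Lemma 3 for $n=n_+,n_+-1,\dots,n_-$, using the bound $b+1$ and the targets $\alpha=\phi(U^{-1}(n))$.

A good seed falls under part (a) of Lemma 3 once, and under part (b) for all the other programs. This follows by induction along the programs, because the displacements in (b) total $O(\sum_ne^{-\theta n})=o(1)$, which is less than the spare margin $\theta$. The seed therefore ends at $(\phi(u),\eta)+o(1)$.

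The final level $n_-$ tends to infinity. Let $\rho\to\infty$ with $\theta\to0$ sufficiently slowly, and apply Lemma 1(b). ∎

**Lemma 5.** *If $Y=(u,\eta)$ is stored and $\psi:\mathbb R^d\to\mathbb R$ is bounded and Borel, then $(\psi(Y),\eta)$ is stored.*

*Proof.* Let $F_\rho(\eta)$ be the first coordinate of $A_\rho(0,\eta)$, and fix $s>0$. Multiply $u$ by a small $\tau>0$, apply $e^{-\tau sA_\rho}$, and divide the first coordinate by $\tau$. By Lemmas 4 and 1(d), the result is stored. It equals $(u-sF_\rho(\eta),\eta)+O(\tau)$. Hence the shear
$$
(u,\eta)\longmapsto(u-sF_\rho(\eta),\eta) \tag{8}
$$
preserves stored maps.

It suffices to treat continuous $\psi$. Fix $\delta>0$ and a closed ball containing the values of $\eta$. By Lemma 2(a) and compactness, there are levels $\rho_1,\dots,\rho_\ell$ and $s>0$ such that
$$
\max_i\,s|F_{\rho_i}(\eta)-F_{\rho_i}(\eta')|>1
$$
whenever $\eta,\eta'$ lie in the ball and $|\eta-\eta'|\ge\delta$. Choose an integer $M>2+2s\max_i\sup|F_{\rho_i}|$, with the supremum taken over the ball. Define
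$$
u_0=\lfloor u/\delta\rfloor,\qquad u_i=\lfloor Mu_{i-1}-sF_{\rho_i}(\eta)\rfloor .
$$
Each $(u_i,\eta)$ is stored, by Lemma 4 and (8). The integer $u_\ell$ determines $u_0$ and all the digits $\lfloor-sF_{\rho_i}(\eta)\rfloor$. It therefore determines $Y$ to within $2\delta$.

One more application of Lemma 4 replaces $u_\ell$ by $\psi(Y)$, up to an error bounded by the modulus of continuity of $\psi$ at $2\delta$. Let $\delta\to0$. ∎

### A.4 Completion of the proof

*Entering the basin of $\mu_0$.* Condition 1 says that $\langle\mu_j,\bar\mu\rangle<|\mu_j|^2/2$ for $j\ge1$. For large $R$, it follows that $D_\rho(y)=O(e^{-c\rho^2})$ whenever $\rho\ge R$ and $|y-R\bar\mu|\le1$. The trajectory through $R\bar\mu$ at level $R$ thus stays in this ball and converges. Fix such an $R$, and write $R\bar\mu=G_R(u^\circ,\eta^\circ)$.

A dwell of duration $s$ at level $0$, followed by a step to level $R$, sends $z$ to $R\bar\mu+e^{-s\Sigma}z$. For large $s$, Lemma 1(c) shows that
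$$
Y_s(z)=G_R^{-1}\bigl(R\bar\mu+e^{-s\Sigma}z\bigr)
$$
is stored. It is continuous and injective on $Z$, and it tends uniformly to $(u^\circ,\eta^\circ)$ as $s\to\infty$.

*Gathering a partition.* Let $Z_1,\dots,Z_J$ be any Borel partition of $Z$. By injectivity, the index of the piece containing $z$ is a Borel function of $Y_s(z)$. Apply Lemma 5 to this function and let $s\to\infty$. The map equal to $r_i=(i,\eta^\circ)$ on $Z_i$ is then stored.

*Reaching an open set of configurations.* By condition 3, the points $r_i$ satisfy the hypothesis of Lemma 2(b). Choose $Jd$ of the fields $A_\rho$ whose values at $(r_1,\dots,r_J)$ form a basis. Compose the flows of their negatives, with durations $s_1,\dots,s_{Jd}$. The resulting configuration, as a function of the durations, is a local diffeomorphism at $0$. Small positive durations therefore cover an open set.

By Lemma 1(d), there are nonempty open sets $U_1,\dots,U_J$ such that
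$$
\sum_i r_i'\mathbf 1_{Z_i}\in\mathcal R_0\qquad\text{whenever every }r_i'\in U_i .
$$

*Reaching every configuration.* Let $V_1,\dots,V_J$ be nonempty open sets. By Proposition 3, there is a single $n$ such that $\gamma(U_i\cap B^{-n}V_i)>0$ for all $i$. Choose $r_i'\in U_i$ at which $B^n$ is defined and lies in $V_i$.

Wherever it is defined, $B$ is a pointwise limit of programs from level $0$ to level $0$. Since $\mathcal R_0$ is closed, it contains $\sum_iB^n(r_i')\mathbf 1_{Z_i}$. The partition and the sets $V_i$ were arbitrary, so $\mathcal R_0$ contains every Borel map with finitely many values.

*Producing the output.* The map $D_1\circ\Phi_{1\leftarrow0}$ is continuous and onto the interior of $P$. By Lemma 1(a), every finitely valued Borel map from $Z$ to that interior is a limit of generators. Hence so is $f|_Z$. All these maps take values in the bounded set $P$, so the convergence holds in $L^p(\gamma|_Z)$. The complement of $Z$ contributes at most $\operatorname{diam}(P)\,\gamma(Z^c)^{1/p}$ to the error. Taking $Z$ large proves the first assertion.

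Finally, every probability measure on $P$ has the form $f_\#\gamma$ for some Borel $f$, and
$$
W_p\bigl((\Psi_{\boldsymbol\rho})_\#\gamma,\,f_\#\gamma\bigr)\le\|\Psi_{\boldsymbol\rho}-f\|_{L^p(\gamma)}.
$$
This proves the second assertion. ∎
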